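# Tail equivalence across dimensions and the rigidity of tail symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Two copulas are tail equivalent when the ratio of their joint tail probabilities tends to one. A copula is tail symmetric when it is tail equivalent to its survival copula. We study how these properties depend on the dimension by comparing the lower tail of a strict Archimedean copula $C$ with the upper tail of a frailty copula. We assume that the frailty is not constant and that the bivariate margin of $C$ satisfies $\limsup_{u\downarrow0}C(u,u)/u<1$; no regular variation is needed. We prove that the two tails are equivalent in at most one dimension. Moreover, the measure of tail equivalence, where it exists, is positive in every dimension above one in which it is nonnegative. Consequently, a frailty copula whose lower tail dependence coefficient exists is tail symmetric in two different dimensions if and only if it is the independence copula or both tail dependence coefficients equal one. We also prove that an extreme-value copula is tail symmetric if and only if it is a product of comonotone blocks.

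## 1 Introduction

Whether joint crashes are more likely than joint booms is a basic question when a dependence model is selected in finance or insurance. It is often examined for pairs of variables (Ang and Chen, 2002; Kato et al., 2022), although the selected model is then applied to larger groups. One would therefore like to know what a comparison of two tails in one dimension implies in another.

For a $d$-dimensional copula $C$, write $\delta_C(u)=C(u,\dots,u)$ and let $\hat C$ be the survival copula. Suppose that $\delta_C(u)\sim u^{\kappa}\ell(u)$ as $u\downarrow0$, with $\ell$ slowly varying. Hua and Joe (2011) call $\kappa=\kappa_{\rm L}$ the *lower tail order*, and the limit $\lambda_{\rm L}$ of $\ell$, if there is one, the *lower tail order parameter*. The upper versions $\kappa_{\rm U}$ and $\lambda_{\rm U}$ are those of $\hat C$. For $d=2$, the limits of $\delta_C(u)/u$ and $\delta_{\hat C}(u)/u$ are the lower and upper *tail dependence coefficients* (TDCs).

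Koike, Kato and Yoshiba (2024) compare two copulas through $\alpha_{C_1,C_2}(u)=\log\{\delta_{C_2}(u)/\delta_{C_1}(u)\}$ and the *measure of tail equivalence*

$$
\xi_{C_1,C_2,w}=\lim_{u,v\downarrow0}\left\{(1-w)\,h_1\!\left(\frac{\alpha_{C_1,C_2}(u)}{\log(1/u)}\right)+w\,h_2\big(\alpha_{C_1,C_2}(v)\big)\right\}.
$$

The functions $h_1,h_2$ are odd, nondecreasing, continuous at zero and positive on $(0,\infty)$, with limit one at infinity. We fix $w\in(0,1)$. A positive value means that $C_2$ has the heavier tail.

We call $C_1$ and $C_2$ *tail equivalent* if $\alpha_{C_1,C_2}(u)\to0$, which is the same as $\xi_{C_1,C_2,w}=0$. We call $C$ *tail symmetric* if it is tail equivalent to $\hat C$. Koike et al. (2024) define these notions by equality of the tail orders and of the tail order parameters. The definitions agree under the assumptions of their Theorem 1, which requires these quantities to exist and excludes a common parameter equal to $0$ or $\infty$.

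Gaussian and $t$ copulas are tail symmetric in every dimension. We ask to what extent Archimedean and extreme-value copulas can share this property. An Archimedean generator can be tuned to give tail symmetry in any one dimension. Its behaviors at zero and at infinity can be chosen separately, so one might expect that two dimensions can be matched as well. For frailty copulas this is possible only in degenerate cases. Our results are as follows.

1. Compare the lower tail of a strict Archimedean copula with the upper tail of a frailty copula with nonconstant frailty. If the first copula stays away from perfect lower tail dependence, the two tails are equivalent in at most one dimension. As the dimension grows, dominance can pass only from the former to the latter (Theorem 1). A version for finite thresholds needs no tail condition (Theorem 2).
2. Suppose that a frailty copula has a lower TDC smaller than one and is tail symmetric in two dimensions. Then it is the independence copula (Theorem 3). Two limits at the corners of the cube thus determine the whole copula.
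3. The upper tail order parameter of an extreme-value copula is at most one. Equality characterizes products of comonotone blocks, and these are the only tail symmetric extreme-value copulas (Theorem 4).

The closest earlier result is the theorem of Frank (1979), by which the strict bivariate Archimedean copulas with $C=\hat C$ are the Frank copulas and the independence copula; see also Klement et al. (2002). Frank copulas lose this symmetry in dimension three (Joe, 1997), which leaves only independence. That argument uses the identity $C=\hat C$ on the whole cube, whereas we use only limits along the diagonal.

Each Archimedean tail has been described separately, under regular variation or related conditions, by Charpentier and Segers (2009), Larsson and Nešlehová (2011) and Hua and Joe (2011, 2013). Siburg (2026) extends the comparison of bivariate tails off the diagonal. We know of no earlier theorem that compares the two tails across dimensions, even for regularly varying generators.

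Section 2 states the comparison theorems, and Section 3 characterizes tail symmetry. Section 4 works out some parametric families, and Section 5 concludes. Proofs and counterexamples are collected in the Appendix.

## 2 Tail equivalence across dimensions

By a *generator* we mean a convex, strictly decreasing, continuous function $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. All generators are thus strict. The function

$$
C_{\psi,d}(u_1,\dots,u_d)=\psi\big(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d)\big)
$$

is a copula if and only if $\psi$ is $d$-monotone (McNeil and Nešlehová, 2009). It is a copula for every $d$ if and only if $\psi$ is the Laplace transform of a random variable with values in $(0,\infty)$ (Kimberling, 1974). That variable is the *frailty*, and the copula is then a *frailty copula*. A constant frailty gives the independence copula.

**Definition 1.** Let $\psi$ be a $d$-monotone generator, and let $V$ be a frailty with Laplace transform $\varphi$. With $C_1=C_{\psi,d}$ and $C_2=\hat C_{\varphi,d}$, put

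$$
\alpha_d(u)=\alpha_{C_1,C_2}(u),\qquad \xi_d=\xi_{C_1,C_2,w},
$$

the latter when the limit exists.

The choice $\psi=\varphi$ compares the two tails of one copula. Other choices compare competing models, such as a Clayton copula and a survival Gumbel copula.

**Theorem 1.** *Let $2\le k<m$ be integers, and let $\psi$ be an $m$-monotone generator. Assume that*

- **(A.1)** *$V$ is not almost surely constant; and*
- **(A.2)** *$\limsup_{u\downarrow0}C_{\psi,2}(u,u)/u<1$.*

*Then*

$$
\liminf_{u\downarrow0}\alpha_k(u)\ge0\quad\Longrightarrow\quad\limsup_{u\downarrow0}\alpha_m(u)>0. \tag{1}
$$

*In particular, the following properties hold.*

- **(a)** *(Uniqueness) The copulas $C_{\psi,d}$ and $\hat C_{\varphi,d}$ cannot be tail equivalent for both $d=k$ and $d=m$.*
- **(b)** *(Single crossing) If $\xi_k$ and $\xi_m$ exist and $\xi_k\ge0$, then $\xi_m>0$.*

The theorem does not require tail orders to exist. It covers tail dependence, intermediate tail dependence, tail independence, and generators that oscillate between these regimes.

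**Remark 1.** Under (A.1) and (A.2), suppose that $\xi_d$ exists for all $d\ge2$. The sequence $\xi_2,\xi_3,\dots$ then consists of negative terms, followed by at most one zero, followed by positive terms. Each part may be absent, and a zero is always followed by positive terms. Section 4 shows that all these sign patterns occur with $\psi=\varphi$.

For finite thresholds, (A.2) is unnecessary and a compact interval of thresholds suffices.

**Theorem 2.** *Let $2\le k<m$ be integers, let $\psi$ be an $m$-monotone generator, and assume (A.1). For $u_0\in(0,1)$, put $I=[C_{\psi,m}(u_0,\dots,u_0),\,u_0]$. If $\alpha_k\ge0$ on $I$, then $\alpha_m(u)>0$ for some $u\in I$.*

**Remark 2.** Both theorems come from regarding $\log d$ as time. The Archimedean diagonal $\psi(d\,\psi^{-1}(u))$ then decreases at a speed that depends only on its current value. The survival diagonal of a frailty copula also decreases, but at each given value its speed strictly falls with time (Lemma 1). An averaging argument turns this difference into Theorem 2. Theorem 1 follows by applying the same argument to a rescaled limit of the frailty distribution, and by comparing moments when that limit is not informative.

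## 3 Tail symmetric copulas

### 3.1 Frailty copulas

**Theorem 3.** *Let $V$ be a frailty with Laplace transform $\varphi$. If $C_{\varphi,d}$ is tail symmetric for two different values of $d\ge2$, then $V$ is constant or $\limsup_{u\downarrow0}C_{\varphi,2}(u,u)/u=1$. Assume in addition that*

- **(A.3)** *$\lim_{u\downarrow0}C_{\varphi,j}(u,\dots,u)/u$ exists for some $j\ge2$.*

*Then the following statements are equivalent.*

- **(i)** *$C_{\varphi,d}$ is tail symmetric for two different values of $d\ge2$.*
- **(ii)** *$C_{\varphi,d}$ is tail symmetric for every $d\ge2$.*
- **(iii)** *Either $C_{\varphi,d}$ is the independence copula for every $d$, or both TDCs of $C_{\varphi,2}$ equal one.*

Assumption (A.3) holds if the lower TDC exists. It also holds if some $C_{\varphi,j}$ has a lower tail order and a lower tail order parameter. The second alternative in (iii) occurs, for instance, when $\log V$ is Cauchy distributed, since $\varphi$ is then slowly varying at infinity and $1-\varphi$ is slowly varying at zero.

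**Remark 3.** Neither (A.3) nor the existence of a frailty can be dropped. Example 1 in Appendix A.5 is a frailty copula that is tail symmetric in every dimension, while $C_{\varphi,2}(u,u)/u$ oscillates between $2\sqrt2-2$ and $1$. It also shows that $\limsup$ cannot be replaced by $\liminf$ in (A.2). Example 2 shows that $m$-monotonicity cannot replace complete monotonicity of $\varphi$, however large $m$ is.

### 3.2 Extreme-value copulas

Write $[d]=\{1,\dots,d\}$. An extreme-value copula has the form

$$
C(u_1,\dots,u_d)=\exp\{-A(-\log u_1,\dots,-\log u_d)\},\qquad A(\mathbf x)=\mathbb E\max_{j\in[d]}x_jW_j,
$$

where $W_j\ge0$ and $\mathbb EW_j=1$ (Segers, 2012). Its diagonal is $u^{A(1,\dots,1)}$, so $\lambda_{\rm L}=1$. For nonempty $S\subseteq[d]$, let

$$
\mu(S)=\int_0^\infty\mathbb P\big(\{j:W_j>y\}=S\big)\,\mathrm dy.
$$

These are the weights by which Schlather and Tawn (2002) represent extremal coefficients. A *minimum cover* is a family of sets with $\mu(S)>0$ whose union is $[d]$ and whose size is as small as possible. We call $C$ a *product of comonotone blocks* if $C(\mathbf u)=\prod_{S\in\mathcal P}\min_{j\in S}u_j$ for some partition $\mathcal P$ of $[d]$.

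**Theorem 4.** *Every $d$-dimensional extreme-value copula $C$ has the following properties.*

- **(a)** *(Upper tail) The order $\kappa_{\rm U}$ is the size of a minimum cover, and $\lambda_{\rm U}=\sum_{\mathcal C}\prod_{S\in\mathcal C}\mu(S)$, where $\mathcal C$ runs over the minimum covers.*
- **(b)** *(Bound) We have $\lambda_{\rm U}\le1$, with equality if and only if $C$ is a product of comonotone blocks.*
- **(c)** *(Tail symmetry) The copula $C$ is tail symmetric if and only if it is a product of comonotone blocks.*

Part (a) is an elementary count of the common shocks needed for a joint exceedance. The substance of the theorem is (b), by which the upper tail can be heavier than the lower one only through a smaller tail order. In terms of the measure, $\xi_{C,\hat C,w}\notin(0,w]$.

**Remark 4.** Hua and Joe (2013) ask whether an extreme-value copula can have intermediate upper tail dependence. By (a) it can, but only with an integer tail order. For $d=3$ and $A(\mathbf x)=\frac12\sum_{i<j}\max(x_i,x_j)$, we obtain $\kappa_{\rm U}=2$ and $\lambda_{\rm U}=3/4$, whereas $\kappa_{\rm L}=3/2$.

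**Remark 5.** Rigidity is lost when the two constructions are combined. For each $d$, Example 3 gives an Archimax copula whose margins are all tail symmetric and whose TDCs lie in $(0,1)$.

## 4 Illustrations

We take $\psi=\varphi$ and consider one family for each of the three tail regimes.

**Tail dependence.** The BB1 generator is $\varphi(s)=(1+s^a)^{-b/a}$, with $a\in(0,1)$ and $b>0$. Both tail orders equal one, and

$$
\lambda_{\rm L}(d)=d^{-b},\qquad
\lambda_{\rm U}(d)=\sum_{j=1}^d(-1)^{j-1}\binom dj j^a=\frac{a}{\Gamma(1-a)}\int_0^\infty\frac{(1-e^{-v})^d}{v^{1+a}}\,\mathrm dv .
$$

Put $b_d=-\log\lambda_{\rm U}(d)/\log d>0$, so that $\xi_d$ has the sign of $b-b_d$. Theorem 1 with $b=b_k$ shows that $b_2>b_3>\cdots$. By varying $b$, one can therefore place the crossing at any dimension, between any two consecutive dimensions, or before dimension two. The remaining pattern, with all terms negative, is that of the Clayton copula.

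The table shows the case $a=1/2$ and $b=b_3\approx0.650$. The same numbers compare the Clayton copula with parameter $1/b$ to the survival Gumbel copula with parameter $2$.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\lambda_{\rm L}(d)$ | 0.637 | 0.489 | 0.406 | 0.351 |
| $\lambda_{\rm U}(d)$ | 0.586 | 0.489 | 0.443 | 0.414 |
| sign of $\xi_d$ | $-$ | $0$ | $+$ | $+$ |

**Intermediate tail dependence.** An inverse gamma frailty with noninteger shape $a>1$ gives $\kappa_{\rm L}=\sqrt d$ and $\kappa_{\rm U}=\min(a,d)$ (Hua and Joe, 2011). Hence $\xi_d<0$ for $d<a^2$ and $\xi_d>0$ for $d>a^2$.

**Tail independence.** The Frank copula with parameter $\theta>0$ has $\alpha_2\equiv0$. Theorem 1 gives $\xi_d>0$ for all $d\ge3$. Indeed, the first and third moments of its logarithmic frailty yield $\alpha_3(u)\to\log(2-e^{-\theta})$.

## 5 Concluding remarks

Tail symmetry is restrictive for both families considered here. Under (A.1) and (A.2), a frailty copula can have it in at most one dimension. An extreme-value copula has it only if every pair is independent or comonotone.

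The single crossing property bears on model selection. A Clayton copula and a survival Gumbel copula with the same TDC in $(0,1)$ disagree for all larger groups, and the survival Gumbel copula always gives the heavier joint tail. Also, the pattern $\xi_2\ge0>\xi_3$ in exchangeable data is incompatible with every frailty copula satisfying (A.2), and these signs can be examined with the tests of Koike et al. (2024).

The construction in Example 3 depends on the dimension. We do not know whether there is an infinite exchangeable Archimax sequence with TDCs in $(0,1)$ whose margins are all tail symmetric.

## Appendix: Proofs and counterexamples

### A.1 Three lemmas

In this subsection, $\nu$ is a measure on $(0,\infty)$ with $\int\min(1,v)\,\nu(\mathrm dv)<\infty$ that gives positive mass to the complement of every point. Its total mass $\|\nu\|$ may be infinite. Put $J=(0,\|\nu\|)$. For real $r\ge1$ and $t>0$, define

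$$
g_{r,t}(v)=(1-e^{-tv})^r,\qquad N_r(t)=\int g_{r,t}\,\mathrm d\nu .
$$

Each $N_r$ is a continuous increasing bijection from $(0,\infty)$ onto $J$. Let $\eta(x)=-x\log x$. For $r>1$ and $y\in J$, define

$$
H_r(y)=\int\eta(g_{r,t})\,\mathrm d\nu,\qquad\text{where } t=N_r^{-1}(y).
$$

For $x\in(0,1)$ we have $\eta(x^r)\le rx/\{e(r-1)\}$. By dominated convergence, $H_r$ is therefore finite, positive and continuous on $J$, and

$$
r\,\frac{\partial}{\partial r}N_r(t)=-H_r(N_r(t)),\qquad r>1. \tag{2}
$$

The first lemma combines the cut criterion of Karlin and Novikoff (1963) with a crossing property of the functions $g_{r,t}$. For integer $r$, this property is known from the comparison of parallel systems (Arab et al., 2020). We give a direct proof for real $r$.

**Lemma 1.** *If $1<r<r'$, then $H_{r'}(y)<H_r(y)$ for every $y\in J$.*

*Proof.* Let $g=g_{r,t}$ and $\tilde g=g_{r',t'}$ both have integral $y$. Then $t'>t$, because otherwise $\tilde g<g$ everywhere. Put $L(x)=-\log(1-e^{-x})$. Expanding $L$ in powers of $e^{-x}$ gives

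$$
-\frac{L(x)}{xL'(x)}=\frac{(e^x-1)L(x)}{x}=\sum_{j\ge1}\frac1{j(j+1)}\,\frac{1-e^{-jx}}{x},
$$

which is positive and strictly decreasing in $x$. Thus $xL'(x)/L(x)$ is strictly decreasing, and so is

$$
v\longmapsto\frac{\log\tilde g(v)}{\log g(v)}=\frac{r'L(t'v)}{rL(tv)} .
$$

Since $g$ and $\tilde g$ have the same integral, this ratio equals one at some $v^*$. With $y^*=g(v^*)$, we have $\tilde g<g<y^*$ on $(0,v^*)$ and $y^*<g<\tilde g$ on $(v^*,\infty)$.

The function $\eta(x)-\eta'(y^*)x$ is strictly concave and attains its maximum at $y^*$. Hence

$$
\eta(\tilde g)-\eta'(y^*)\tilde g<\eta(g)-\eta'(y^*)g
$$

except at $v^*$. Integration with respect to $\nu$ proves the claim. ∎

**Lemma 2.** *Let $1<k<m$. There is a continuous decreasing function $\zeta:J\to\mathbb R$ such that, for all $t>0$,*

$$
\zeta(N_k(t))-\zeta(N_1(t))>\log k,\qquad \zeta(N_m(t))-\zeta(N_k(t))<\log(m/k).
$$

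*Proof.* Take $\zeta$ with $\zeta'=-1/H_k$. The function $r\mapsto\zeta(N_r(t))-\log r$ is continuous on $[1,\infty)$. By (2), its derivative for $r>1$ is

$$
\frac1r\left\{\frac{H_r(N_r(t))}{H_k(N_r(t))}-1\right\}.
$$

By Lemma 1, this is positive for $r<k$ and negative for $r>k$. ∎

**Lemma 3.** *Let $1<k<m$, and let $\chi:[1,\infty)\to J$ be nonincreasing. There is an $x\in[1,m]$ for which no $t>0$ satisfies all of*

$$
N_1(t)\le\chi(x),\qquad N_k(t)\ge\chi(kx),\qquad N_m(t)\le\chi(mx). \tag{3}
$$

*Proof.* Suppose that (3) has a solution $t$ for every $x\in[1,m]$. Put $a=\log k$, $b=\log m$ and $f(z)=\zeta(\chi(e^z))$. For $z\in[0,b]$, take a solution for $x=e^z$. By Lemma 2,

$$
f(z+a)\ge\zeta(N_k(t))>\zeta(N_1(t))+a\ge f(z)+a,
$$

$$
f(z+b)\le\zeta(N_m(t))<\zeta(N_k(t))+b-a\le f(z+a)+b-a .
$$

The function $D(z)=f(z)-z$ is locally integrable because $f$ is monotone. On $[0,b]$ it satisfies $D(z+a)>D(z)$ and $D(z+a)>D(z+b)$. Integrating the first inequality over $[a,b]$ and the second over $[0,a]$ gives

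$$
\int_{2a}^{a+b}D>\int_a^bD,\qquad\int_a^{2a}D>\int_b^{a+b}D .
$$

The two left sides add up to $\int_a^{a+b}D$, and so do the two right sides. This is a contradiction. ∎

### A.2 Proofs of Theorems 1 and 2

Let $M_r(t)=\mathbb E(1-e^{-tV})^r$. For $s>0$, define $t(s)$ by $M_1(t(s))=\psi(s)$. Then $t(s)$ decreases continuously to zero as $s\to\infty$.

The copula $C_{\varphi,d}$ is the law of $(\varphi(E_j/V))_{j\le d}$, where the $E_j$ are standard exponential variables, independent of each other and of $V$. For $u=\psi(s)$, it follows that

$$
C_{\psi,d}(u,\dots,u)=\psi(ds),\qquad \hat C_{\varphi,d}(u,\dots,u)=M_d(t(s)). \tag{4}
$$

**Proof of Theorem 2.** Let $\nu$ be the law of $V$, and put $s_0=\psi^{-1}(u_0)$ and $\chi(x)=\psi(xs_0)$. Suppose that $\alpha_k\ge0$ and $\alpha_m\le0$ on $I$. By (4), $t=t(xs_0)$ then satisfies (3) for every $x\in[1,m]$, contrary to Lemma 3. ∎

**Proof of Theorem 1.** Suppose that (1) fails. By (4), as $s\to\infty$,

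$$
\psi(ks)\le(1+o(1))\,M_k(t(s)),\qquad M_m(t(s))\le(1+o(1))\,\psi(ms). \tag{5}
$$

We begin with three estimates. By (A.2), there is an $\varepsilon_0>0$ with $\psi(2s)\le(1-\varepsilon_0)\psi(s)$ for large $s$. With $p=\min(m/k,2)$, convexity gives

$$
\psi(ms)\le\psi(pks)\le\{1-(p-1)\varepsilon_0\}\,\psi(ks)
$$

for large $s$. By (5), there is thus a $q<1$ such that

$$
M_m(t)\le q\,M_k(t)\quad\text{for all small }t. \tag{6}
$$

Concavity of $1-e^{-x}$ gives

$$
M_r(ct)\ge c^rM_r(t),\qquad c\in(0,1]. \tag{7}
$$

Finally, let $B=1-e^{-tV}$ and $\mathbb E_t[\,\cdot\,]=\mathbb E[B^k\,\cdot\,]/M_k(t)$. Put $\beta(t)=\{M_m(t)/M_k(t)\}^{1/(m-k)}$. Since $m-k\ge1$, Jensen's inequality gives $\mathbb E_tB\le\beta(t)$. As $1-e^{-2tV}=B(2-B)$, a second use of Jensen's inequality yields

$$
\frac{M_k(2t)}{M_k(t)}=\mathbb E_t(2-B)^k\ge\{2-\beta(t)\}^k. \tag{8}
$$

We now distinguish two cases.

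**Case I: $\limsup_{t\downarrow0}\beta(t)>0$.** Choose $\varepsilon>0$ and $s_n\to\infty$ such that $t_n=t(s_n)$ satisfies $M_m(t_n)\ge\varepsilon M_k(t_n)$. We claim that

$$
\liminf_{n\to\infty}\frac{t(xs_n)}{t_n}>0\quad\text{for every }x\ge1. \tag{9}
$$

This is clear for $x=1$. By monotonicity, it suffices to pass from $x$ to $mx/k$. Suppose that $t(xs_n)\ge ct_n$ for large $n$, where $c\in(0,1]$. Both parts of (5), followed by (7), give

$$
\begin{aligned}
M_k\big(t(mxs_n/k)\big)&\ge(1-o(1))\,\psi(mxs_n)\\
&\ge(1-o(1))\,M_m(t(xs_n))\ge(1-o(1))\,c^m\varepsilon\,M_k(t_n).
\end{aligned}
$$

By (6) and (8), there is a $K>1$ with $M_k(2t)\ge KM_k(t)$ for small $t$. Choose $i$ with $K^{-i}<c^m\varepsilon$. Since $M_k(2^{-i}t_n)\le K^{-i}M_k(t_n)$, we get $t(mxs_n/k)\ge2^{-i}t_n$ for large $n$. This proves (9).

By (7), $\psi(xs_n)/\psi(s_n)\ge t(xs_n)/t_n$. By (9) and Helly's theorem, we may therefore pass to a subsequence along which

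$$
\psi(xs_n)/\psi(s_n)\to\chi(x)\in(0,1]\quad\text{for all }x\ge1,
$$

with $\chi$ nonincreasing. We may also assume that the probability measures

$$
\rho_n(\mathrm dv)=\frac{(1-e^{-v})\,\mathbb P(t_nV\in\mathrm dv)}{M_1(t_n)}
$$

converge weakly on the compact space $[0,\infty]$ to some $\rho$.

Define $\nu(\mathrm dv)=\rho(\mathrm dv)/(1-e^{-v})$ on $(0,\infty)$, and put $N_r(\tau)=\int g_{r,\tau}\,\mathrm d\nu$. The function $g_{r,\tau}(v)/(1-e^{-v})$ extends continuously to $[0,\infty]$. For $r\in\{1,k,m\}$, it follows that

$$
\frac{M_r(\tau t_n)}{M_1(t_n)}\longrightarrow \rho(\{0\})\,\tau\,\mathbf 1\{r=1\}+N_r(\tau)+\rho(\{\infty\}). \tag{10}
$$

The convergence is locally uniform in $\tau>0$, because the functions are monotone and the limit is continuous.

By (6) and (10),

$$
N_m(\tau)+\rho(\{\infty\})\le q\,\{N_k(\tau)+\rho(\{\infty\})\}\quad\text{for all }\tau>0.
$$

Letting $\tau\downarrow0$ gives $\rho(\{\infty\})=0$. Letting $\tau\to\infty$ then gives $\|\nu\|\le q\|\nu\|$, so $\|\nu\|$ is zero or infinite. It is not zero, since (5) and (10) give $N_k(1)\ge\chi(k)>0$. Hence $\nu$ is infinite. As $\nu$ is locally finite, it satisfies the assumptions of Appendix A.1, with $J=(0,\infty)$.

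Fix $x\in[1,m]$. By (9), the sequence $t(xs_n)/t_n$ has a limit point $\tau\in(0,1]$. Divide the identity $M_1(t(xs_n))=\psi(xs_n)$, and both inequalities in (5) at $s=xs_n$, by $\psi(s_n)=M_1(t_n)$. Passing to the limit by (10), we obtain

$$
N_1(\tau)\le\chi(x),\qquad N_k(\tau)\ge\chi(kx),\qquad N_m(\tau)\le\chi(mx).
$$

Since $x$ was arbitrary, this contradicts Lemma 3.

**Case II: $\beta(t)\to0$ as $t\downarrow0$.** We first show that $\mathbb EV^k<\infty$. Iterating (8) gives $M_k(t)=O(t^{k-\varepsilon})$ for every $\varepsilon>0$. By (7) and Jensen's inequality, $M_1(1)\,t\le M_1(t)\le M_k(t)^{1/k}$ for $t\le1$. Therefore

$$
\log M_1(t)\sim\log t,\qquad\log M_k(t)\sim k\log t .
$$

Let $\Lambda=-\log\psi$. These relations, the bound $M_m\ge M_1^m$ and (5) imply

$$
\Lambda(ks)\ge(k-o(1))\,\Lambda(s),\qquad\Lambda(ms)\le(m+o(1))\,\Lambda(s). \tag{11}
$$

There is a sequence of pairs of positive integers $(i,j)$ with

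$$
i,j\to\infty,\qquad k^i\le m^j,\qquad m^j/k^i\to1. \tag{12}
$$

If $\log m/\log k$ is rational, one can take $k^i=m^j$. Otherwise (12) follows from the density of the multiples of $\log m/\log k$ modulo one. For each fixed pair, (11) and monotonicity give, as $s\to\infty$,

$$
(k^i-o(1))\,\Lambda(s)\le\Lambda(k^is)\le\Lambda(m^js)\le(m^{j-1}+o(1))\,\Lambda(ms).
$$

By (12), it follows that $\liminf_{s\to\infty}\Lambda(ms)/\Lambda(s)\ge m$. The second part of (5) now gives $M_m(t)=O(t^{m-1/2})$. Since $\mathbb P(V>1/t)\le(1-e^{-1})^{-m}M_m(t)$ and $m-1/2>k$, we conclude that $\mathbb EV^k<\infty$.

For $r\in\{k,m\}$, put

$$
\gamma_r=\frac1{r-1}\log\frac{\mathbb EV^r}{(\mathbb EV)^r}.
$$

Then $e^{\gamma_r}$ is the $L^{r-1}$ norm of $V/\mathbb EV$ under the size-biased law of $V$. By (A.1) and the strict form of Lyapunov's inequality, $\gamma_k<\gamma_m\le\infty$. Choose real numbers $\gamma,\gamma'$ with $\gamma_k<\gamma<\gamma'<\gamma_m$.

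By monotone convergence, $M_r(t)/M_1(t)^r\to e^{(r-1)\gamma_r}$ as $t\downarrow0$. For all large $s$, (5) therefore gives

$$
\Lambda(ks)-\gamma\ge k\{\Lambda(s)-\gamma\},\qquad\Lambda(ms)-\gamma'\le m\{\Lambda(s)-\gamma'\}.
$$

Fix such an $s$ and iterate. For the pairs in (12), we get

$$
\gamma+k^i\{\Lambda(s)-\gamma\}\le\Lambda(k^is)\le\Lambda(m^js)\le\gamma'+m^j\{\Lambda(s)-\gamma'\}.
$$

Dividing by $k^i$ and passing to the limit gives $\gamma'\le\gamma$, a contradiction. This proves (1).

Part (a) follows at once. For (b), set $u=v$ in the definition of $\xi_d$. Both terms then have the sign of $\alpha_d(u)$, and the second has modulus at least $wh_2(\varepsilon)>0$ when $|\alpha_d(u)|\ge\varepsilon>0$. Thus $\xi_k\ge0$ implies $\liminf\alpha_k\ge0$, and $\limsup\alpha_m>0$ implies $\xi_m>0$. ∎

### A.3 Proof of Theorem 3

The first assertion is Theorem 1(a) with $\psi=\varphi$. Let $\delta_d$ and $\hat\delta_d$ be the diagonals of $C_{\varphi,d}$ and $\hat C_{\varphi,d}$. Exchangeability and the union bound give

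$$
u-\delta_2(u)\le u-\delta_d(u)\le(d-1)\{u-\delta_2(u)\}, \tag{13}
$$

and the same holds for $\hat\delta_d$. If both TDCs equal one, (13) gives $\delta_d(u)\sim u\sim\hat\delta_d(u)$ for all $d$. The independence copula is also tail symmetric. Thus (iii) implies (ii), which implies (i).

Now assume (i), with $V$ not constant. Then $\limsup\delta_2(u)/u=1$. By (13), the limit in (A.3) equals one, and hence $\delta_d(u)\sim u$ for all $d$. Tail symmetry in one dimension $k$ gives $\hat\delta_k(u)\sim u$. By (13) again, $\hat\delta_2(u)\sim u$, which proves (iii). ∎

### A.4 Proof of Theorem 4

**Part (a).** For nonempty $T\subseteq[d]$, the definition of $\mu$ gives

$$
\sum_{S:\,S\cap T\neq\emptyset}\mu(S)=\mathbb E\max_{j\in T}W_j=A(\mathbf 1_T).
$$

In particular, $\sum_{S\ni j}\mu(S)=1$ for each $j$.

Select each set $S$ independently with probability $1-(1-u)^{\mu(S)}$. The union of the selected sets avoids $T$ with probability $(1-u)^{A(\mathbf 1_T)}$. The same is true of $\{j:U_j>1-u\}$ for $\mathbf U\sim C$, so these two random sets have the same law. Thus $\delta_{\hat C}(u)$ is the probability that the selected sets cover $[d]$. Since $1-(1-u)^{\mu(S)}\sim\mu(S)u$, the minimum covers give the leading term, and (a) follows.

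**Part (b).** Fix an ordering of $[d]$ and consider the following random procedure. Take the first index not yet covered, and draw a set $S$ containing it with probability $\mu(S)$. Repeat until $[d]$ is covered. A *run* is a sequence $(S_1,\dots,S_n)$ that can be drawn in this way. Its members are distinct, and its probability is $\prod_i\mu(S_i)$. These probabilities sum to one.

Every minimum cover is the family of members of some run. Indeed, one can choose at each step a member of the cover that contains the required index, and by minimality all members get used. Distinct covers give distinct runs, so $\lambda_{\rm U}\le1$.

Suppose that $\lambda_{\rm U}=1$. Then, for every ordering, each run forms a minimum cover and no two runs form the same cover. Assume that two distinct sets $S,T$ of positive weight share an index $i$. After exchanging their names if necessary, there is a $j\in T\setminus S$. For an ordering that starts with $i,j$, some run starts with $S,T$, and it forms a minimum cover containing both sets. That cover also arises from a run starting with $T$, which is a contradiction.

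The sets of positive weight therefore form a partition $\mathcal P$ of $[d]$. By Fubini's theorem, almost surely $\{j:W_j>y\}\in\mathcal P\cup\{\emptyset\}$ for almost every $y>0$. Hence $\mathbf W$ is almost surely a nonnegative multiple of the indicator of a single block. Since $\mathbb EW_j=1$, this gives $A(\mathbf x)=\sum_{S\in\mathcal P}\max_{j\in S}x_j$, so $C$ is a product of comonotone blocks. Conversely, such a product has $\delta_C(u)=\delta_{\hat C}(u)=u^{|\mathcal P|}$.

**Part (c).** We have $\lambda_{\rm L}=1$ and $\lambda_{\rm U}\in(0,1]$, so tail symmetry forces $\lambda_{\rm U}=1$. The claim follows from (b) and the last identity. ∎

### A.5 Counterexamples

**Example 1 (oscillating tails).** Let $\mathbb P(V=e^{n^2})=\mathbb P(V=e^{-n^2})=2^{-n-1}$ for $n\ge1$. Fix $d\ge1$ and let $n\to\infty$.

For $|\log t+n^2|\le n$, the atoms above $e^{n^2}$ have total mass $2^{-n-1}$ and satisfy $tV\ge e^{n+1}$. The atoms below $e^{n^2}$ satisfy $tV\le e^{1-n}$. Uniformly in this range,

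$$
M_d(t)=2^{-n-1}(1+x^d)+O(e^{-n}),\qquad x=1-\exp(-te^{n^2}).
$$

For $|\log s-n^2|\le n$, the atoms below $e^{-n^2}$ have total mass $2^{-n-1}$ and satisfy $sV\le e^{-n-1}$. The atoms above $e^{-n^2}$ satisfy $sV\ge e^{n-1}$. Uniformly in this range,

$$
\varphi(ds)=2^{-n-1}(1+x^d)+O(e^{-n}),\qquad x=\exp(-se^{-n^2}).
$$

These ranges cover all small $t$ and all large $s$. Define $G_d$ by $G_d(2^{-n}(1+x))=2^{-n}(1+x^d)$ for $x\in[0,1]$ and $n\ge1$. This function is $d$-Lipschitz and satisfies $G_d(u)\ge u/2$. Since $e^{-n}=o(2^{-n})$, comparing the expansions for $d$ and for $1$ in (4) gives

$$
\delta_d(u)\sim G_d(u)\sim\hat\delta_d(u).
$$

Thus $C_{\varphi,d}$ is tail symmetric for every $d$. The ratio $G_2(u)/u=(1+x^2)/(1+x)$ oscillates between $2\sqrt2-2$ and $1$.

**Example 2 (no frailty).** Fix $m$, and let $f$ be a nonzero smooth function supported in $[1,2]$. For small $\varepsilon>0$, the function $\psi(s)=e^{-s}+\varepsilon f(s)$ is an $m$-monotone generator. It does not generate the independence copula. However, it equals $e^{-s}$ near zero and near infinity. For all $d\le m$ and small $u$, the diagonals of $C_{\psi,d}$ and $\hat C_{\psi,d}$ therefore both equal $u^d$.

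**Example 3 (Archimax copulas).** Fix $d\ge2$, and put $\varepsilon=2^{-d-2}$ and $\lambda_1=1$. For $(\lambda_2,\dots,\lambda_d)\in[0,\varepsilon]^{d-1}$, define

$$
\theta_k=\sum_{j=1}^k(-1)^{j-1}\binom kj\lambda_j,\qquad k=1,\dots,d .
$$

Then $\theta_1=1$ and $|\theta_k-k|\le1/4$. Choose $b$ so large that $(\theta_k/\theta_{k+1})^b\le\varepsilon$ for all $k<d$, throughout the cube. The continuous map $(\lambda_k)_{k\ge2}\mapsto(\theta_k^{-b})_{k\ge2}$ sends the cube into itself, so it has a fixed point by Brouwer's theorem.

At this point $0<\lambda_{k+1}\le\varepsilon\lambda_k$. For nonempty $S\subseteq[d]$, it follows that

$$
\mu(S):=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\lambda_{|T|}\ge(1-2^d\varepsilon)\,\lambda_{|S|}>0 .
$$

By inclusion and exclusion, $A(\mathbf x)=\sum_S\mu(S)\max_{j\in S}x_j$ defines an extreme-value copula with $A(\mathbf 1_T)=\theta_{|T|}$. With $\varphi(s)=(1+s)^{-b}$, the function

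$$
\varphi\big(A(\varphi^{-1}(u_1),\dots,\varphi^{-1}(u_d))\big)
$$

is an Archimax copula (Charpentier et al., 2014). Each of its $k$-dimensional margins has both tail orders equal to one, and

$$
\lambda_{\rm L}=\lim_{s\to\infty}\frac{\varphi(\theta_ks)}{\varphi(s)}=\theta_k^{-b}=\lambda_k,\qquad
\lambda_{\rm U}=\sum_{j=1}^k(-1)^{j-1}\binom kj\theta_j=\lambda_k .
$$

All margins are therefore tail symmetric, with TDC $\lambda_2\in(0,1)$.
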